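\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}
\DeclareMathOperator{\supp}{supp}

\title{On a Short Proof of Exact $l_1$ Relaxation for a Smart Grid Cyber-Security Analysis Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits a cardinality minimization problem which measures how exposed a power network meter is to false data attacks. Sou, Sandberg and Johansson proved that, if the measurement matrix is totally unimodular, every optimal basic feasible solution of the $l_1$ relaxation solves the problem exactly. A short, self-contained proof of their full theorem is given. One ratio of determinants rounds any attack to an attack with entries $-1$, $0$ and $1$ without destroying any zero, and a basic solution is its own rounding. No theorem of linear programming, polyhedral combinatorics or matroid theory is invoked.
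\end{abstract}

\begin{IEEEkeywords}
Power network state estimation, security index, $l_1$ relaxation, total unimodularity.
\end{IEEEkeywords}

\section{Introduction}
The operator of a power network infers its state from remote meters. An attacker who alters several readings consistently can shift the estimate without raising an alarm \cite{LNR09}. The security index of a meter \cite{STJ10} counts the readings that must be altered if that meter is to be among them. It tells the operator where protection is most needed.

Computing the index is NP-hard in general \cite{HJJSS14}. However, Sou, Sandberg and Johansson \cite[Theorem~3.1]{SSJ13} showed that one linear programming (LP) problem suffices when the measurement matrix is totally unimodular. This covers networks in which only line flows are metered. Their proof shows that the basic solutions of the LP problem are integral, and then passes through several auxiliary optimization problems.

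The contribution of this paper is a simpler proof of the same theorem. It consists of one rounding lemma, used twice. The determinant technique in the lemma is classical. The saving comes from making the rounding keep the zeros of the state perturbation as well as those of the attack. The lemma then also delivers the required integrality of basic solutions, and the minors of the LP constraint matrix never have to be examined.

{\bf Outline:} Section~\ref{sec:model} recalls the application, and Section~\ref{sec:main} states the theorem. Earlier arguments are discussed in Section~\ref{sec:related}. The whole proof is in Section~\ref{sec:proof}, and Section~\ref{sec:example} works through an example.

\section{State Estimation and the Security Index} \label{sec:model}
In the DC power flow model, the noise-free readings are $H\theta$, where $\theta\in\mathbb{R}^n$ lists the voltage phase angles. An additive attack $H\Delta\theta$ looks like a genuine change of state, so it escapes bad data detection. Suppose that the meters in a set $\mathcal I$ are protected. The security index of meter $k$ is then the least number of nonzero entries of $H\Delta\theta$, subject to $H(k,:)\Delta\theta=1$ and $H(\mathcal I,:)\Delta\theta=0$.

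If only line flows are metered, the rows of $H$ are nonzero multiples of rows of a transposed incidence matrix. Scaling rows does not affect which entries of an attack vanish, and incidence matrices of directed graphs are totally unimodular. After rescaling $\Delta\theta$, one obtains an instance of the problem below \cite[Section~III-A]{SSJ13}. The network model is not used in the proof.

\section{Problem Statement and Main Result} \label{sec:main}

\subsection{Problem statement}
Let $A\in\mathbb{R}^{m\times n}$ be \emph{totally unimodular}, meaning that all its minors belong to $\{-1,0,1\}$. Fix $k\in\{1,\ldots,m\}$ and a set $\mathcal I\subseteq\{1,\ldots,m\}$ with complement $\bar{\mathcal I}$. Write $a_j$ for row $j$ of $A$, write $A(\mathcal I,:)$ for the submatrix of the rows in $\mathcal I$, and let $\|\cdot\|_0$ count nonzero entries. The problem is
\begin{equation}\label{opt:l0}
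\begin{array}{cl}
\mathop{\rm minimize}\limits_{x\in\mathbb{R}^n} & \|A(\bar{\mathcal I},:)x\|_0\\[1mm]
\textrm{subject to} & a_kx=1,\quad A(\mathcal I,:)x=0.
\end{array}
\end{equation}

\subsection{$l_1$ relaxation}
Replacing $\|\cdot\|_0$ by $\|\cdot\|_1$ and splitting the variables gives the standard form LP problem of \cite{SSJ13}:
\begin{equation}\label{opt:LP}
\begin{array}{cl}
\mathop{\rm minimize}\limits_{x_+,x_-,y_+,y_-} & \mathbf 1^T(y_++y_-)\\[1mm]
\textrm{subject to} & A(\bar{\mathcal I},:)(x_+-x_-)=y_+-y_-\\
& a_k(x_+-x_-)=1\\
& A(\mathcal I,:)(x_+-x_-)=0\\
& x_+,\,x_-,\,y_+,\,y_-\ge0.
\end{array}
\end{equation}
Here $x_\pm\in\mathbb{R}^n$, $y_\pm\in\mathbb{R}^{|\bar{\mathcal I}|}$, and $\mathbf 1$ is the all-ones vector.

\subsection{Statement of main result}
\begin{theorem}[Sou, Sandberg and Johansson]\label{thm:main}
For every optimal basic feasible solution $(x_+^\star,x_-^\star,y_+^\star,y_-^\star)$ of \eqref{opt:LP}, the vector $x^\star\triangleq x_+^\star-x_-^\star$ is optimal for \eqref{opt:l0}.
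\end{theorem}

\begin{remark}
Nothing is assumed about the rank of $A$, the independence of the constraints, or the uniqueness of the optimum. The word ``basic'' cannot be dropped, as Section~\ref{sec:example} shows.
\end{remark}

\section{Related Work} \label{sec:related}

\subsection{Relationship with the original proof}
The proof in \cite[Section~V]{SSJ13} has three stages. First, redundant constraints are removed from \eqref{opt:LP}, the minors of its block constraint matrix are reduced to minors of $A$, and Cramer's rule shows that basic feasible solutions are binary. Second, existence theorems for basic solutions are applied to a restricted LP problem, to show that the bound $\|Ax\|_\infty\le1$ can be added to \eqref{opt:l0}. Third, a bounded LP problem and a mixed integer problem connect these facts.

The present proof keeps the idea of comparing $x^\star$ with a $\{-1,0,1\}$ attack inside the support of a competitor. That attack is now given by a formula. The block matrix, the existence theorems and all the auxiliary problems disappear.

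\subsection{Relationship with total unimodularity results}
The shortest other route to Theorem~\ref{thm:main} known to the author combines four standard facts:
\begin{enumerate}
\item Splitting variables and appending unit columns preserve total unimodularity (e.g., \cite[Lemma~3.5]{DHK11}).
\item A totally unimodular system with an integral right-hand side has integral vertices \cite{HK56,VD68}.
\item A vector in a subspace is a sum of support-minimal vectors of that subspace which agree with it in sign \cite{Roc69}.
\item The support-minimal vectors in the kernel or range of a totally unimodular matrix are multiples of $\{-1,0,1\}$ vectors \cite{Tut65,Cam68}.
\end{enumerate}
Facts 1 and 2 handle $x^\star$, and facts 3 and 4 handle its competitor. This route is brief only if the facts are quoted; see \cite{ENV21} for a modern account of the last three.

Lemma~\ref{lem:round} below belongs to this theory and is not claimed as a new fact. It follows from facts 3 and 4 applied to the vectors $(x,Ax)$, and its proof adapts the usual Cramer's rule argument for fact 4 (e.g., \cite[Proposition~3.2]{ENV21}). What is offered here is that this one computation, carried out on $A$ itself and at an arbitrary feasible point, can replace all four facts. No support-minimal vector has to be found, and no signs have to be controlled.

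\subsection{Relationship with other exact sparsity results}
For graphs, \cite[Theorem~2]{HJJSS14} rounds an attack by thresholding the phase angles, which keeps zero line flows at zero. Lemma~\ref{lem:round} plays the same role for all totally unimodular matrices. In \cite[Theorem~3.13]{DHK11}, sparsest homologous chains are found by linear programming, but the restriction to $\{-1,0,1\}$ is part of the problem. Likewise, \cite{LPST16} uses total unimodularity in sparse recovery with prescribed integrality. Polynomially solvable cases of the closely related spark problem are identified in \cite{Til19}. To the author's recollection they include an LP treatment of unimodular matrices; that argument has not been compared in detail with the one below.

\section{Proof of the Main Result} \label{sec:proof}

\subsection{Definitions}
The set of indices of the nonzero entries of a vector $v$ is denoted $\supp v$.

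\begin{definition}\label{def:basic}
A feasible point $w$ of an LP problem in $p$ variables is {\bf basic} if the constraints active at $w$ have rank $p$ \cite[p.~50]{BT97}. For \eqref{opt:LP}, this says that $w$ is the only real vector, nonnegative or not, which satisfies the equality constraints and vanishes wherever $w$ does.
\end{definition}

\begin{definition}
Let $x$ be feasible for \eqref{opt:l0}. A {\bf rounding} of $x$ is a vector $u$, feasible for \eqref{opt:l0}, such that $Au\in\{-1,0,1\}^m$ and
\begin{equation}\label{eqn:supp}
\supp u\subseteq\supp x,\qquad \supp Au\subseteq\supp Ax.
\end{equation}
\end{definition}

\subsection{Proof}
\begin{lemma}\label{lem:round}
Every feasible point $x$ of \eqref{opt:l0} has a rounding.
\end{lemma}

\begin{IEEEproof}
Whenever $x(i)=0$, set $u(i)=0$ and delete column $i$ of $A$. This takes care of the first inclusion in \eqref{eqn:supp}.

From the rows $a_j$ with $a_jx=0$, choose a basis of their span (possibly empty), and place $a_k$ below it. Since $a_kx\ne0$, the resulting rows are independent, so their restrictions to some column set $\mathcal J$ form a nonsingular square matrix. For a row vector $a$, let $N(a)$ be this matrix with its last row replaced by $a(\mathcal J)$. A determinant is linear in its last row, so there is a vector $u$ with
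\begin{equation}\label{eqn:u}
a\,u=\frac{\det N(a)}{\det N(a_k)}\qquad\text{for all } a.
\end{equation}
Clearly $a_ku=1$. If $a_jx=0$, the last row of $N(a_j)$ is a combination of the others, so $a_ju=0$. This gives the second inclusion in \eqref{eqn:supp}, and hence $A(\mathcal I,:)u=0$. Finally, every $N(a_j)$ either has a repeated row or is, up to row order, a submatrix of $A$. By total unimodularity, $a_ju\in\{-1,0,1\}$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
The vector $x^\star$ is feasible for \eqref{opt:l0}, so it has a rounding $u^\star$. By \eqref{eqn:supp}, wherever $u^\star$ is nonzero so is $x_+^\star$ or $x_-^\star$, and wherever $A(\bar{\mathcal I},:)u^\star$ is nonzero so is $y_+^\star$ or $y_-^\star$. Hence, entry by entry, one can write
\[
u^\star=x_+-x_-,\qquad A(\bar{\mathcal I},:)u^\star=y_+-y_-
\]
with real vectors $x_\pm,y_\pm$ that vanish wherever their starred counterparts do. They satisfy the equality constraints of \eqref{opt:LP}, so by Definition~\ref{def:basic} they equal their starred counterparts. Thus $x^\star=u^\star$, and $Ax^\star\in\{-1,0,1\}^m$.

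Now let $x$ be any feasible point of \eqref{opt:l0}, and let $u$ be a rounding of $x$. The rows in $\mathcal I$ vanish at $x^\star$, $x$ and $u$, so including them changes no norm. The positive and negative parts of $u$ and of $A(\bar{\mathcal I},:)u$ form a feasible point of \eqref{opt:LP} with cost $\|Au\|_1$. Therefore
\begin{equation}\label{eqn:chain}
\begin{aligned}
\|Ax^\star\|_0=\|Ax^\star\|_1&\le\mathbf 1^T(y_+^\star+y_-^\star)\\
&\le\|Au\|_1=\|Au\|_0\le\|Ax\|_0,
\end{aligned}
\end{equation}
where the three inequalities follow from the triangle inequality, optimality in \eqref{opt:LP}, and \eqref{eqn:supp}. Hence $x^\star$ is optimal for \eqref{opt:l0}.
\end{IEEEproof}

\begin{remark}
Taking $x=x^\star$ in \eqref{eqn:chain} shows that \eqref{opt:l0} and \eqref{opt:LP} have the same optimal value. The proof also allows unequal attack costs. Give each meter a nonnegative weight, the same in both objectives. The first paragraph of the proof does not involve the objective, and \eqref{eqn:chain} holds with the weights inserted in every sum.
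\end{remark}

\section{Numerical Demonstration} \label{sec:example}
The rounding can be followed by hand on the 6-bus example of \cite[Section~IV-C]{SSJ13}, in which $k=6$, $\mathcal I=\emptyset$ and
\[
A=\begin{bmatrix}
1&-1&0&0&0&0\\
0&1&-1&0&0&0\\
0&0&0&1&-1&0\\
0&0&0&0&1&-1\\
1&0&0&-1&0&0\\
0&1&0&0&-1&0\\
0&0&1&0&0&-1
\end{bmatrix}.
\]
The feasible point $x=(\tfrac12,1,\tfrac13,\tfrac12,0,\tfrac13)^T$ gives
\[
Ax=(-\tfrac12,\tfrac23,\tfrac12,-\tfrac13,0,1,0)^T.
\]
Column 5 is deleted, and the basis consists of rows 5 and 7. With $\mathcal J=\{1,2,3\}$,
\[
\det N(a)=\det\begin{bmatrix}1&0&0\\0&0&1\\a(1)&a(2)&a(3)\end{bmatrix}=-a(2).
\]
Formula \eqref{eqn:u} yields $u=(0,1,0,0,0,0)^T$, for which $Au=(-1,1,0,0,0,1,0)^T$.

Since $a_6=-a_1+a_3+a_5=a_2-a_4+a_7$, each of the row sets $\{6\}$, $\{1,3,5\}$ and $\{2,4,7\}$ contributes at least one to the cardinality and to the $1$-norm of any feasible attack. Both optimal values are therefore $3$, and $u$ attains them. The starting point also has $\|Ax\|_1=3$, but $\|Ax\|_0=5$. So an optimal solution of \eqref{opt:LP} that is not basic can fail to solve \eqref{opt:l0}.

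\section{Conclusion}
The exactness theorem of \cite{SSJ13} follows from the single formula \eqref{eqn:u}. Applied to an arbitrary attack, the formula shows that the LP optimum is at most the cardinality of that attack. Applied to an optimal basic solution, it returns the same solution, whose cardinality is therefore at most the LP optimum. Total unimodularity is used only to evaluate the two determinants in the formula.

\end{document}
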